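\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}
\title{Compressed Sensing at the Dimension of a Signal Model using Random Gains and a Weighted Denoiser}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far a learned model can take compressed sensing below the sparsity $K$ when the decoder uses the model only through a denoiser. We consider models in $\R^N$ with $k$ continuous degrees of freedom and $O(N)$ bits of combinatorial structure, such as unions of subspaces and ranges of piecewise-linear networks with $O(N)$ neurons. We show that one ensemble of Gaussian matrices with randomly scaled columns permits reconstruction from $k+\varepsilon N$ measurements for every such model, with high probability for each signal. The decoder alternates between a convex program and any denoiser that accepts coordinate-dependent noise levels and returns a point of the model with error of the order of the noise. The noise amplification is very large but independent of $N$. The term $k$ cannot be lowered, and a denoiser with a single noise level does not suffice. For generalized restricted Boltzmann machines with arbitrary weights $W$ and truncated Gauss-Bernoulli visible units, we obtain a polynomial-time decoder that needs no oracle and uses $\operatorname{rank}W+\varepsilon N$ measurements, whatever $K$ is. Its error is at most a polynomial in $N$ times the noise and the width of the Gaussian components.
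\end{abstract}

\section{Introduction}
Compressed sensing (CS) \cite{CRT,Don} reconstructs a signal in $\R^N$ from $M<N$ linear measurements. With unlimited computation, the required $M$ is governed by a dimension of the signal class \cite{WV,ABDKR,GS}, which for $K$-sparse signals is $K$. Convex relaxation and approximate message passing (AMP) \cite{DMM} need more than this on i.i.d.\ matrices. Krzakala \emph{et al.} \cite{KMSSZ} closed the gap by designing the matrix. Donoho, Javanmard and Montanari \cite{DJM} then proved that spatially coupled matrices allow efficient and stable reconstruction at the information dimension of the empirical distribution of the entries. That quantity ignores dependence between the entries. It equals $K/N$ for continuously distributed non-zero values, even if these values are functions of a few latent variables.

Learned models can exploit such dependence. Following work on support models \cite{TDK}, Tramel \emph{et al.} \cite{TMCGK} placed a generalized restricted Boltzmann machine (GRBM) inside AMP and observed good reconstructions with $M<K$. Their decoder has two nested loops. The outer loop handles the measurements. The inner loop handles the model, and sees only a noisy copy of the signal with one noise level per coordinate. This raises two questions. What replaces the line $M=K$ for a decoder of this form? And how accurate must the inner loop be, given that inference in a trained model is rarely exact?

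Existing guarantees do not settle these questions. Model-based CS \cite{BCDH,Blu,HIS} recovers signals from a union of $e^H$ subspaces of dimension $k$ using projections, with $M$ a constant multiple of $k+H$. The bounds for generative networks \cite{BJPD} and for sampling the full CS posterior \cite{JKDP} also lose constant or logarithmic factors, and their decoders solve a problem that couples the model to the matrix. Recent polynomial-time guarantees for diffusion priors \cite{LXC} give a near-optimal order for sparse recovery. AMP with a general denoiser \cite{MMB} has an exact analysis under Lipschitz assumptions \cite{BMN}, and thresholds have been computed for networks with random weights \cite{ALBKZ}. However, the AMP threshold exceeds the dimension already for sparse signals.

In this work, we show that a two-loop decoder reaches the dimension of the model if the columns of a Gaussian matrix are multiplied by random gains. The law of the gains depends on a few numerical bounds and on nothing else about the model. Combinatorial structure of $O(N)$ bits, such as a support or an activation pattern, then costs an arbitrarily small fraction of $N$ in measurements. So does any constant-factor inaccuracy of the inner loop. No independence, stationarity or randomness of the weights is assumed. To our knowledge, this is the first such guarantee for general signal models. We then construct a polynomial-time inner loop for GRBMs, and show that coordinate-dependent noise levels are necessary.

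Several ingredients have precedents. Unequal column powers are used for successive decoding in \cite{FRG,JB}. Our convex program is the modified CS of Vaswani and Lu \cite{VL}. Adding noise to limit the effect of reusing data is a standard idea in adaptive data analysis \cite{DFHPRR}. The new step is a geometric fact: after random scaling, the error of \emph{any} nearby point of the model is concentrated on about $k$ coordinates, which the decoder can locate.

Our decoder is not the AMP-TAP iteration of \cite{TMCGK}, and we make no claim for unscaled i.i.d.\ matrices. The constants are far too large for practical use.

\section{Background}
We observe $y=Fx+w$ with $F\in\R^{M\times N}$. Norms without a subscript are Euclidean or operator norms. Products and quotients of vectors are entrywise, and logarithms are natural. The letters $c,C$ denote positive absolute constants unless arguments are shown. We work in real arithmetic and regard linear and second-order cone programs as solvable in polynomial time.

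The inner loop of \cite{TMCGK} performs inference in
\begin{equation}
Q(dx\,|\,A,B)\propto P_0(dx)\,e^{-\frac12\sum_iA_ix_i^2+\sum_iB_ix_i},
\label{eq:Q}
\end{equation}
where $P_0$ is the prior. With $A_i=\sigma_i^{-2}$ and $B_i=u_i\sigma_i^{-2}$, this is the posterior of $x$ given $u=x+\sigma\xi$, where $\xi\sim\mathcal N(0,I_N)$. We keep this interface. We first specify the models, and then what the inner loop must deliver.

\begin{definition}
Let $k\in\{0,\dots,N\}$ and $H\ge0$. A set $\K\subset\R^N$ has \emph{size} $(k,H)$ if, for every $L\ge1$ and every partition of each coordinate axis into at most $L$ intervals, $\K$ meets at most $e^HL^k$ of the resulting boxes.
\end{definition}

This is a box dimension in which the grid need not be uniform.

\begin{lemma}\label{lem:size}
(a) An affine subspace of dimension at most $k$ has size $(k,k\log(eN/k))$, and hence size $(k,N)$.
(b) The image of $\R^k$ under a polynomial map of degree $D\ge1$ has size $(k,k\log(4eDN/k))$.
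(c) Size is preserved by taking subsets and by applying a monotone function to each coordinate. A union of $n$ sets of size $(k,H)$ has size $(k,H+\log n)$.
\end{lemma}
\begin{proof}
For $k=0$ the sets in (a) and (b) are points, and we read $H$ as $0$. Let $k\ge1$. The box containing a point is determined by at most $NL$ threshold tests. Choose one point of the set in each box that it meets. Move the thresholds slightly so that none of these points lies on a threshold and no outcome changes. The chosen points then come from distinct open cells of an arrangement of at most $NL$ hypersurfaces in $\R^k$. For hyperplanes there are at most $\sum_{j\le k}\binom{NL}{j}\le(eNL/k)^k$ cells. For degree $D$ there are at most $(4eDNL/k)^k$, by Warren's theorem \cite{War}. For (c), the preimage of an interval under a monotone function is an interval, and the other claims are immediate.
\end{proof}

Thus the $K$-sparse vectors have size $(K,2N)$. The range of a ReLU network with $k$ inputs, $n$ neurons and arbitrary weights has size $(k,N+n\log2)$, since the network is affine on each activation pattern.

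\begin{definition}
An \emph{inner loop} for $\K$ is a measurable map $\D(u,\sigma)\in\K$, defined for $u\in\R^N$ and $\sigma\in(0,\infty)^N$. It may use fresh randomness at each call. It is \emph{$\Gamma$-consistent} with a law $P_0$ on $\K$ if, for every $\sigma$,
\[
\PP\left(\left\|\frac{\D(x+\sigma\xi,\sigma)-x}{\sigma}\right\|>\Gamma\sqrt N\right)\le e^{-3N},
\]
where $x\sim P_0$ and $\xi\sim\mathcal N(0,I_N)$ are independent.
\end{definition}

A point mass is an allowed $P_0$, so individual signals are covered. A consistent inner loop need not reduce the noise. It may increase it by a factor $\Gamma$, provided that its output lies in the model.

\begin{lemma}\label{lem:loops}
(a) Suppose that $\D$ is an approximate weighted projection, meaning that
\[
\|(\D(u,\sigma)-u)/\sigma\|\le\gamma\inf_{v\in\K}\|(v-u)/\sigma\| .
\]
Then $\D$ is $4(\gamma+1)$-consistent with every law on $\K$.
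(b) Drawing one sample from \eqref{eq:Q} is $8$-consistent with $P_0$.
\end{lemma}
\begin{proof}
Gaussian concentration gives $\PP(\|\xi\|>4\sqrt N)\le e^{-9N/2}$. In (a), the triangle inequality bounds the weighted error by $(\gamma+1)\|\xi\|$. In (b), if $v$ is the sample, then $(v,u)$ has the same law as $(x,u)$. So $(u-v)/\sigma$ and $(u-x)/\sigma$ are both standard Gaussian. Finally, $2e^{-9N/2}\le e^{-3N}$.
\end{proof}

We can now state the main result. An integer $s\in[1,N]$ sets the excess of $M$ over $k$, through
\[
\nu=eN/s,\qquad m=\lceil s\log\nu\rceil .
\]
Note that $s\le m\le N$ and $m\le2s\log\nu$.

\begin{theorem}\label{thm:main}
There is an absolute integer constant $C_0$ with the following property. Let $\Gamma\ge1$ and
\[
M=k+C_0m\le N .
\]
There is a random $M\times N$ matrix $F=\Phi G/\sqrt M$, with $\Phi$ standard Gaussian and $G$ independent of $\Phi$ and diagonal with entries in $(0,1]$, whose law depends only on $(N,s,k,H,\Gamma)$, such that the following holds.

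Let $\K$ have size $(k,H)$, let $P_0$ be a law on $\K\cap\{\|x\|\le\sqrt N\}$, and let $\D$ be $\Gamma$-consistent with $P_0$. Let $x\sim P_0$ be independent of $(\Phi,G)$. The noise $w$ may depend on $x,\Phi,G$, but not on the decoder's randomness. Then, for every $T\ge1$, Algorithm~\ref{alg} makes $T$ calls to $\D$, solves $T$ convex programs, and with probability at least $1-2Te^{-m}$ returns $\hat x$ with
\begin{equation}
\|\hat x-x\|\le\kappa\big(\|w\|+2^{-T}\sqrt N\big).
\label{eq:main}
\end{equation}
Here $\kappa\le(2\Gamma)^{\exp(C\Theta)}$ and $\Theta=\big(H+(k+m)\log\nu\big)/m$.
\end{theorem}

Neither $H$ nor $\Gamma$ appears in $M$. They affect only the range of the gains and the noise amplification.

\section{Random Gains for a General Signal Model}
We take $G=\operatorname{diag}(g)$ with
\[
g_i=p_iq_i,\qquad p_i=\Lambda^{-\ell_i},\qquad q_i=\lambda^{-j_i},
\]
where $\ell_i$ is uniform on $\{0,\dots,L-1\}$ and $j_i$ is uniform on $\{0,\dots,J-1\}$, all independently. The \emph{coarse} gains $p$ are shown to the inner loop, and force its error onto about $k$ coordinates. The \emph{fine} gains $q$ are withheld from it, and let the outer loop find those coordinates. With $C_1\ge1$ the absolute constant of Lemma~\ref{lem:linear} below, we set
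\begin{gather}
R=4C_1\nu^{3/2},\qquad \lambda=3R\sqrt\nu,\qquad J=\lceil\nu^7\rceil,\notag\\
\Lambda=\Gamma R\nu\lambda^J,\qquad
L=\left\lceil e^{3+(H+(k+m)\log(5\nu))/m}\right\rceil .
\label{eq:par}
\end{gather}

The next lemma is the only place where the size of $\K$ is used. A point of $\K$ can use its $k$ degrees of freedom to place $k$ scaled errors at a prescribed magnitude. The lemma says that it cannot do so for many more coordinates.

\begin{lemma}\label{lem:coarse}
Fix $x\in\R^N$ and $\tau>0$. With probability at least $1-e^{-3m}$ over $p$, every $v\in\K$ satisfies
\[
\#\{i:\ \tau<p_i|v_i-x_i|\le\Lambda\tau\}<k+m .
\]
\end{lemma}
\begin{proof}
Index $i$ is counted exactly when
\[
|v_i-x_i|\in(\tau\Lambda^{\ell_i},\tau\Lambda^{\ell_i+1}] .
\]
Cut the $i$th axis at the points $x_i\pm\tau\Lambda^\ell$, $0\le\ell\le L$, assigning each cut point to the interval nearer $x_i$. This gives $2L+3\le5L$ intervals, which do not depend on $p$.

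Fix a box of this partition. For each $i$, at most one value of $\ell_i$ makes $i$ counted, and this value is the same for all $v$ in the box. The probability that at least $k+m$ indices are counted is therefore at most
\[
\binom{N}{k+m}L^{-(k+m)}\le(\nu/L)^{k+m},
\]
where we used $k+m\ge s$. The set $\K$ meets at most $e^H(5L)^k$ boxes. A union bound gives failure probability at most $e^H(5\nu)^{k+m}L^{-m}$, which is at most $e^{-3m}$ by \eqref{eq:par}.
\end{proof}

For a vector chosen independently of the gains, far fewer coordinates have any prescribed magnitude.

\begin{lemma}\label{lem:fine}
Fix $a\in\R^N$ and $\tau>0$. With probability at least $1-e^{-3m}$ over $q$, fewer than $s$ indices satisfy $\tau<q_i|a_i|\le\lambda\tau$.
\end{lemma}
\begin{proof}
For each $i$, at most one value of $j_i$ satisfies the condition. The failure probability is at most $\binom NsJ^{-s}\le\nu^{-6s}\le e^{-3m}$.
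\end{proof}

The outer loop must then correct about $k$ errors at known positions $S$ and at most $2s$ errors at unknown positions. For this it solves
\begin{equation}
\min_{f'}\ \|f'_{S^c}\|_1\quad\text{subject to}\quad\|\Phi f'-b\|\le\zeta .
\label{eq:bp}
\end{equation}
Write $\operatorname{tail}_S(f)$ for the $\ell_1$ norm of $f_{S^c}$ after its $2s$ entries of largest magnitude are removed. Call $\Phi$ \emph{good for $S$} if, whenever $\|\Phi f-b\|\le\zeta$, every minimizer $\hat f$ of \eqref{eq:bp} satisfies
\begin{equation}
\|\hat f-f\|\le C_1\,\frac Ns\cdot\frac{\operatorname{tail}_S(f)+\zeta}{\sqrt s}.
\label{eq:good}
\end{equation}

\begin{lemma}\label{lem:linear}
There are absolute constants $C_0,C_1$ such that, for each fixed $S$ with $|S|\le k+4m$, the matrix $\Phi$ is good for $S$ with probability at least $1-e^{-5m}$.
\end{lemma}
\begin{proof}
Let $M'=M-|S|\ge(C_0-4)m$. Let the $M'$ rows of $\Pi$ be an orthonormal basis of the orthogonal complement of the range of $\Phi_S$, chosen as a function of $\Phi_S$. Then $\Psi=\Pi\Phi_{S^c}/\sqrt{M'}$ has i.i.d.\ $\mathcal N(0,1/M')$ entries. Optimizing over $f'_S$ shows that $\hat f_{S^c}$ minimizes the $\ell_1$ norm subject to
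\[
\|\Psi f'_{S^c}-\Pi b/\sqrt{M'}\|\le\zeta/\sqrt{M'},
\]
and $f_{S^c}$ satisfies this constraint.

We use two standard results. First, if $M'\ge Cs\log\nu$, the restricted isometry constant of $\Psi$ of order $4s$ is at most $0.3$ with probability at least $1-2e^{-cM'}$ \cite{BDDW}. Second, under this condition the error of $\ell_1$ minimization is at most a constant times the sum of the noise bound and $s^{-1/2}$ times the $\ell_1$ error of the best $2s$-term approximation \cite{Can}. For $\Delta=\hat f-f$, these give
\begin{equation}
\|\Delta_{S^c}\|\le C(\operatorname{tail}_S(f)+\zeta)/\sqrt s .
\label{eq:off}
\end{equation}

Suppose $S$ is non-empty. By \cite{RV}, the smallest singular value of $\Phi_S$ is at most $t(\sqrt M-\sqrt{|S|-1})$ with probability at most $(Ct)^{M'+1}+e^{-cM}$. Taking $t$ to be a small constant, it is at least $cm/\sqrt N$ with probability at least $1-2e^{-cM'}$. Also $\|\Phi\|\le3\sqrt N$ with probability at least $1-e^{-N/2}$. Since $\|\Phi\Delta\|\le2\zeta$, we obtain
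\[
\|\Delta_S\|\le\frac{C\sqrt N}{m}\big(2\zeta+3\sqrt N\|\Delta_{S^c}\|\big).
\]
Together with \eqref{eq:off} and $s\le m\le N$, this proves \eqref{eq:good}. The total failure probability is at most $5e^{-cM'}$, which is at most $e^{-5m}$ for $C_0$ large enough.
\end{proof}

\section{Implementation}
The decoder, given in Algorithm~\ref{alg}, maintains an estimate $\hat z$ of the scaled signal $z=Gx$. Each round adds fresh noise to the estimate and calls the inner loop. It then marks the coordinates where the answer is far from the estimate, and corrects the answer using the measurements.

\begin{algorithm}[tb]
\small
\caption{Two-Loop Reconstruction with Random Gains\label{alg}}
\begin{algorithmic}
\STATE \textbf{Input:} $\Phi$, $p$, $q$, $y$, $\D$, $T$
\STATE \emph{Initialize:} $\hat z\gets0$
\FOR{$t=0,\dots,T-1$}
\STATE $r\gets2^{-t}\sqrt N$, \quad $\sigma_i\gets r\lambda^J/(p_i\sqrt s)$ for all $i$
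\STATE Draw $\xi\sim\mathcal N(0,I_N)$
\STATE \emph{Inner loop:} $v\gets\D(G^{-1}\hat z+\sigma\xi,\ \sigma)$
\STATE $S\gets\{i:|g_iv_i-\hat z_i|>2r/\sqrt s\}$
\STATE $\hat f\gets$ a solution of \eqref{eq:bp} with $b=\sqrt My-\Phi Gv$, $\zeta=r\sqrt M/R$
\IF{$\|Gv+\hat f-\hat z\|\le2r$}
\STATE $\hat z\gets Gv+\hat f$
\ENDIF
\ENDFOR
\STATE \textbf{Output:} $\hat x=G^{-1}\hat z$
\end{algorithmic}
\end{algorithm}

The difficulty in the analysis is that $\hat z$ depends on $q$ and $\Phi$. We first study an ideal call to the inner loop that does not depend on them, and then compare the actual call with it.

\begin{lemma}\label{lem:round}
Fix a round, with radius $r$. The probability that it starts with $\|\hat z-z\|\le r$ and $\|w\|\le r/R$, but ends with $\|\hat z-z\|>r/2$, is at most $2e^{-m}$.
\end{lemma}
\begin{proof}
Put $\tau=r/(R\sqrt N)$.

\emph{Step 1: the ideal call.} Let
\begin{gather*}
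v=\D(x+\sigma\xi,\sigma),\qquad f=G(x-v),\\
S_0=\{i:|f_i|>\tau\},\qquad U=\{i:\tau<|f_i|\le\lambda\tau\}.
\end{gather*}
Let $\omega$ collect $x,p,q,\Phi$ and the randomness that $\D$ uses in this round. Let $\mathcal E$ be the set of pairs $(\omega,\xi)$ for which
\begin{enumerate}
\item[(i)] $|S_0|\le k+2m$;
\item[(ii)] $|U|\le s$;
\item[(iii)] $\Phi$ is good for every $S$ with $|S\triangle S_0|\le2s$.
\end{enumerate}
We claim that $\PP((\omega,\xi)\notin\mathcal E)\le4e^{-3m}$.

The vector $\sigma$ is a function of $p$, so it is independent of $x$. By consistency, except with probability $e^{-3N}\le e^{-3m}$,
\[
\|p(v-x)\|\le\Gamma\lambda^Jr\sqrt{N/s}.
\]
By \eqref{eq:par}, $\Lambda\tau\ge\Gamma\lambda^Jr\sqrt N/s$. Hence at most $s$ indices have $p_i|v_i-x_i|>\Lambda\tau$. By Lemma~\ref{lem:coarse}, except with probability $e^{-3m}$, fewer than $k+m$ further indices have $p_i|v_i-x_i|>\tau$. Since $q_i\le1$ and $s\le m$, this gives (i).

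The vector $p(x-v)$ is independent of $q$. By Lemma~\ref{lem:fine}, (ii) fails with probability at most $e^{-3m}$.

The set $S_0$ is independent of $\Phi$. The number of sets in (iii) is at most $\big(\sum_{j\le s}\binom Nj\big)^2\le\nu^{2s}\le e^{2m}$, and under (i) each has at most $k+4m$ elements. By Lemma~\ref{lem:linear}, the probability that (i) holds and (iii) fails is at most $e^{-3m}$. This proves the claim.

\emph{Step 2: the actual call.} The actual query equals $x+\sigma(\xi+\theta)$, where
\[
\theta_i=\frac{\hat z_i-z_i}{g_i\sigma_i}=\frac{\sqrt s\,(\hat z_i-z_i)}{r\,q_i\lambda^J}.
\]
Let $\mathcal A$ be the event $\|\hat z-z\|\le r$ at the start of the round. Since $q_i\lambda^J\ge1$, we have $\|\theta\|^2\le s\le m$ on $\mathcal A$. The fresh vector $\xi$ is independent of $(\omega,\hat z)$. A Gaussian change of measure and the Cauchy--Schwarz inequality give
\begin{align*}
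&\PP\big(\mathcal A,\ (\omega,\xi+\theta)\notin\mathcal E\big)\\
&\quad=\E\big[\mathbf 1_{\mathcal A}\mathbf 1_{(\omega,\xi)\notin\mathcal E}\,e^{\langle\theta,\xi\rangle-\|\theta\|^2/2}\big]\\
&\quad\le\big(4e^{-3m}\big)^{1/2}\big(\E[\mathbf 1_{\mathcal A}e^{\|\theta\|^2}]\big)^{1/2}\le2e^{-m}.
\end{align*}

\emph{Step 3: contraction.} Suppose that $\mathcal A$ holds, that $\|w\|\le r/R$, and that $(\omega,\xi+\theta)\in\mathcal E$. From now on, $v,f,S_0,U$ refer to the actual call, so they satisfy (i)--(iii). The set
\[
V=\{i:|\hat z_i-z_i|>r/\sqrt s\}
\]
has at most $s$ elements. Note that
\[
g_iv_i-\hat z_i=-f_i-(\hat z_i-z_i),
\]
and that $\tau\le r/\sqrt s$ and $\lambda\tau\ge3r/\sqrt s$.

Take $i\notin U\cup V$. If $i\notin S_0$, then $|g_iv_i-\hat z_i|\le2r/\sqrt s$, so $i\notin S$. If $i\in S_0$, then $|f_i|>3r/\sqrt s$, so $i\in S$. Thus $S\triangle S_0\subset U\cup V$, which has at most $2s$ elements. Consequently $\Phi$ is good for $S$. Moreover, all but at most $2s$ entries of $f_{S^c}$ have magnitude at most $\tau$, so
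\[
\operatorname{tail}_S(f)\le N\tau=r\sqrt N/R .
\]
We also have $b=\Phi f+\sqrt Mw$ and $\sqrt M\|w\|\le\zeta\le r\sqrt N/R$. By \eqref{eq:good},
\[
\|Gv+\hat f-z\|=\|\hat f-f\|\le\frac{2C_1(N/s)^{3/2}}{R}\,r\le\frac r2 .
\]
The new point is within $3r/2$ of $\hat z$, so it is accepted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r_t=2^{-t}\sqrt N$, and let $\hat z^t$ be the estimate after $t$ rounds. Initially $\|\hat z^0-z\|\le\|x\|\le r_0$. Let $t_*$ be the first $t$ such that $t=T$ or $\|w\|>r_t/R$. With probability at least $1-2Te^{-m}$, the event of Lemma~\ref{lem:round} occurs in no round. In that case, induction gives $\|\hat z^{t_*}-z\|\le r_{t_*}$.

Each later round $t$ moves the estimate by at most $2r_t$. Therefore
\[
\|\hat z^T-z\|\le5r_{t_*}\le5\max\{R\|w\|,\,2^{-T}\sqrt N\}.
\]
Since $\|G^{-1}\|\le\Lambda^L\lambda^J$, we obtain \eqref{eq:main} with $\kappa=5R\Lambda^L\lambda^J$.

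It remains to bound $\kappa$. We have $\Theta\ge\log\nu\ge1$. By \eqref{eq:par}, $L\le e^{C\Theta}$ and $\log\Lambda\le\log\Gamma+C\nu^8$. Hence $\log\kappa\le e^{C\Theta}\log(2\Gamma)$ after enlarging $C$.
\end{proof}

The decoder does not need to know $\|w\|$. A signal $\tilde x$ outside the model is covered by choosing a nearby model signal $x$ and counting $F(\tilde x-x)$ as noise. If $\tilde x-x$ is independent of $(\Phi,G)$, the mean square of this extra noise is at most $\E\|\tilde x-x\|^2$.

\section{Applications and Limits}
We first record the two regimes of main interest. If $k+C_0m>N$ in either of them, we simply take $F=I$ and $\hat x=y$.

\begin{corollary}\label{cor:regimes}
Fix $\varepsilon\in(0,1)$ and $\bar h>0$, and let $N$ be large enough. Under the assumptions of Theorem~\ref{thm:main} on the signal, the noise and the inner loop, the following hold.

(a) If $H\le\bar hN$, then \eqref{eq:main} holds with $M\le k+\varepsilon N$ and $\kappa\le(2\Gamma)^{C(\varepsilon,\bar h)}$, with probability at least $1-2Te^{-c(\varepsilon)N}$.

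(b) If $H\le\bar hk\log N$ and $k\ge C\varepsilon^{-1}\log N$, then \eqref{eq:main} holds with $M\le(1+\varepsilon)k$ and $\log\kappa\le N^{C(\varepsilon,\bar h)}\log(2\Gamma)$, with probability at least $1-2Te^{-c\varepsilon k}$.
\end{corollary}
\begin{proof}
For (a), take $s=\lfloor\delta N\rfloor$ with $\delta=\delta(\varepsilon)$ small enough that $C_0m\le\varepsilon N$. Then $\nu$ and $\Theta$ are bounded in terms of $\varepsilon$ and $\bar h$.

For (b), take the largest $s$ with $C_0m\le\varepsilon k$. It exists by the assumption on $k$. Increasing $s$ by one at most doubles $m$, so $m\ge\varepsilon k/(2C_0)$. Hence $\Theta\le C(\varepsilon,\bar h)\log N$.
\end{proof}

In (a), a constant $\Gamma$ gives noise amplification independent of $N$. By Lemma~\ref{lem:loops}, this covers every prior on a model of size $(k,O(N))$ for which \eqref{eq:Q} can be sampled. It also covers every such model with a constant-factor weighted projection. For example, exact weighted projections are computed by sorting for sparse vectors, and by dynamic programming for sequences with $k$ constant pieces. In (b), the amplification is no longer constant, but polynomially many bits of measurement precision suffice when $\log\Gamma$ is polynomially bounded.

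\subsection{GRBMs with arbitrary weights}
A GRBM \cite{TMCGK} is the law
\[
P(dx,dh)\propto e^{x^TWh}\prod_iP_i(dx_i)\prod_\mu P_\mu(dh_\mu).
\]
We allow any $W$ and any hidden laws for which it is normalizable. Each visible law $P_i$ is truncated Gauss-Bernoulli: a mixture of an atom at $0$ and $\mathcal N(a_i,\eta_i^2)$ restricted to $[0,1]$. Given $h$ and $x_i\ne0$, the unit $x_i$ is a Gaussian of variance parameter $\eta_i^2$ restricted to $[0,1]$, with mode
\[
\phi_i(h)=\clip\big(a_i+\eta_i^2(Wh)_i\big),
\]
where $\clip$ is the projection onto $[0,1]$. Since $W$ is unrestricted, $\phi_i$ can range over all of $[0,1]$ however small $\eta_i$ is. Fix $\delta>0$, and call unit $i$ \emph{narrow} if $\eta_i\le\delta$ and \emph{wide} otherwise.

Because $\Gamma$ does not affect $M$, we can avoid inference in the GRBM and use a single linear program as the inner loop.

\begin{theorem}\label{thm:rbm}
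Fix $\varepsilon\in(0,1)$ and let $N$ be large enough. Let $x$ be drawn from such a GRBM, independently of the matrix. Suppose that, except with probability $\pi_0$, at most $K_0$ wide units are non-zero. There are a random matrix with
\[
M\le K_0+\operatorname{rank}W+\varepsilon N
\]
rows and a decoder running in time polynomial in $T$ and the size of the GRBM such that, for noise as in Theorem~\ref{thm:main},
\[
\|\hat x-x\|\le N^{C(\varepsilon)}\big(\delta+\|w\|+2^{-T}\big)
\]
with probability at least $1-\pi_0-2/N-2Te^{-c(\varepsilon)N}$.
\end{theorem}
\begin{proof}
Let $k=K_0+\operatorname{rank}W$. We may assume $k\le N$, since otherwise $F=I$ suffices. For a set $E\subset\{1,\dots,N\}$ containing at most $K_0$ wide units, consider the vectors that vanish outside $E$, are arbitrary on the wide units of $E$, and equal $\phi_i(h)$ on the narrow units of $E$ for some real vector $h$. These vectors form a coordinatewise monotone image of an affine subspace of dimension at most $k$. By Lemma~\ref{lem:size}, their union $\K$ over $E$ has size $(k,2N)$.

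Define $x^\circ\in\K$ by replacing each non-zero narrow unit of $x$ by its mode. If more than $K_0$ wide units are non-zero, set $x^\circ=0$ instead. In both cases $\|x^\circ\|\le\sqrt N$.

\emph{The inner loop.} Given $(u,\sigma)$, put $t=4\sqrt N$ and $E=\{i:|u_i|>t\sigma_i\}$. Look for a real vector $h$ with
\[
|\phi_i(h)-u_i|\le t\sigma_i\quad\text{for all narrow }i\in E .
\]
Each condition restricts $(Wh)_i$ to a closed interval, possibly empty or unbounded, so this is a linear feasibility problem. Return the vector $v$ that equals $0$ outside $E$, $u_i$ on the wide units of $E$, and $\phi_i(h)$ on the narrow units of $E$. If no such $h$ exists, or if $E$ has more than $K_0$ wide units, return $0$. The output always lies in $\K$.

Suppose $u=x^\circ+\sigma\xi$ with $\|\xi\|\le t$, which fails with probability at most $e^{-3N}$. Then $E$ is contained in the support of $x^\circ$, and the true hidden vector is feasible. Thus $|v_i-u_i|\le t\sigma_i$ for every $i$, and
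\[
\|(v-x^\circ)/\sigma\|\le t\sqrt N+t\le8N .
\]
The inner loop is therefore $8\sqrt N$-consistent with the law of $x^\circ$.

\emph{The modeling error.} Let $X$ have density $\psi\propto e^{-(X-\mu)^2/(2\eta^2)}$ on $[0,1]$, with mode $X_0=\clip(\mu)$. On $[0,1]$ we have $(X-X_0)^2\le(X-X_0)(X-\mu)$. Integration by parts gives
\[
\E[(X-X_0)(X-\mu)]=\eta^2\Big(1-\big[(X-X_0)\psi\big]_0^1\Big)\le\eta^2 .
\]
So, restricted to the event that at most $K_0$ wide units are non-zero, both $\|x-x^\circ\|^2$ and $\|F(x-x^\circ)\|^2$ have expectation at most $N\delta^2$. By Markov's inequality, both norms are at most $N\delta$ except with probability $\pi_0+2/N$.

Finally, apply Corollary~\ref{cor:regimes}(a) to $x^\circ$, with $\Gamma=8\sqrt N$ and noise $w+F(x-x^\circ)$.
\end{proof}

When all units are narrow, $K_0=0$ and the sparsity $K$ does not enter the number of measurements. Any such GRBM with $\operatorname{rank}W<K-\varepsilon N$ is thus reconstructed from $M<K$ measurements. The guarantee is informative when $\delta$ and the noise are polynomially small in $N$.

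\subsection{What cannot be removed}
We now show that $k$ measurements are needed in general, and that the inner loop must accept unequal noise levels.

\begin{proposition}\label{prop:lower}
In both statements, $F$ is any random matrix independent of $x$, and $y=Fx$.

(a) Let $x$ be uniform on a $k$-dimensional ball of radius $\varrho$, and let $M<k$. For $\delta\le1$, every decoder has $\PP(\|\hat x-x\|\le\delta\varrho)\le2^{k/2}\delta$.

(b) Let $\varepsilon\in(0,1)$ and $\delta=4^{-1/\varepsilon}$. Let $x$ be uniform on the ball of radius $\sqrt N$ in $\R^N$. There are finite sets $\K_x\ni x$ of size $(0,C(\varepsilon)N)$ with the following property. Suppose $M\le(1-\varepsilon)N$, and the decoder accesses $\K_x$ only through $n$ exact \emph{unweighted} nearest-point queries. Then
\[
\PP\big(\|\hat x-x\|\le\delta\sqrt N\big)\le(n+1)2^{-N}.
\]
\end{proposition}
\begin{proof}
Condition on $F$ and on the decoder's randomness. Let $x$ be uniform on a $d$-dimensional ball of radius $\varrho$, and let $F$ have a kernel of dimension $d'$ in the directions of the ball. For any measurable $\varphi$ and any $\delta\le1$,
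\begin{equation}
\PP\big(\|\varphi(Fx)-x\|\le\delta\varrho\big)\le2^{d/2}\delta^{d'} .
\label{eq:vol}
\end{equation}
Indeed, the event meets each fibre of $F$ inside a $d'$-dimensional ball of radius $\delta\varrho$. The fibres are indexed by a $(d-d')$-dimensional ball of radius $\varrho$, and a product of two balls of radius $\varrho$ lies in a ball of radius $\sqrt2\varrho$. This proves \eqref{eq:vol}, and (a) follows.

For (b), fix a $\delta\sqrt N$-net $\mathcal C$ of the ball of radius $2\sqrt N$ with at most $(5/\delta)^N$ points. Put $\K_x=\mathcal C\cup\{x\}$, and break ties by a fixed rule that favors $\mathcal C$. If $\|u\|>2\sqrt N$, then
\[
\operatorname{dist}(u,\mathcal C)\le\|u\|-\sqrt N\le\|u-x\| .
\]
Otherwise $\operatorname{dist}(u,\mathcal C)\le\delta\sqrt N$. So the oracles for $\K_x$ and $\mathcal C$ can differ at $u$ only if $\|u-x\|\le\delta\sqrt N$.

Run the decoder with the oracle for $\mathcal C$. Its $n$ queries and its output are functions of $Fx$. The actual run can succeed only if one of them lies within $\delta\sqrt N$ of $x$. By \eqref{eq:vol} with $d'\ge\varepsilon N$, each does so with probability at most $2^{N/2}4^{-N}\le2^{-N}$.
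\end{proof}

For the same sets $\K_x$, Corollary~\ref{cor:regimes}(a) reaches this accuracy from $\varepsilon N$ measurements with a number of weighted projections that depends only on $\varepsilon$. The separate precisions $A_i$ in \eqref{eq:Q} are therefore essential to Theorem~\ref{thm:main}.

\section{Conclusion}
With randomly scaled columns, a decoder that keeps the signal model and the measurements in separate loops can reach the dimension of the model. For models of size $(k,O(N))$ and any inner loop that is consistent up to a constant, $k+\varepsilon N$ measurements give stable reconstruction. For GRBMs with narrow visible units and arbitrary weights, linear programming provides an inner loop, at the price of polynomial noise amplification.

The main quantitative question left open is the size of $\kappa$, for which our bound is doubly exponential in $\Theta$. It also remains to determine whether AMP with posterior means attains the same limit on these matrices, possibly with a much smaller range of gains.

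\end{document}
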